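# On Combining Estimators in Polynomial Regression: Sharp Limits in Every Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nkurunziza (2015), motivated by quadratic and cubic regression, gives $k\ge3$ as a condition on the dimension under which a Stein rule (SR) combination of two estimators improves on least squares. The range of shrinkage constants obtained there depends on the unknown bias. We ask what a fixed constant can achieve in polynomial regression, under unweighted quadratic loss on the coefficients.

Suppose that the two estimators follow a normal scale mixture with finite variance, and that their cross-covariance is $\rho<1$ times the covariance of least squares. If the regressor is nonnegative, or lies in $[-1,1]$, then no SR estimator dominates least squares, whatever the degree and the design. Under normality, neither interval can be enlarged, for any $k\ge3$. On the half-line, the impossibility also holds for the marginal-regression competitor.

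For arbitrary real designs, the largest possible share of the $j$th eigenvalue in the trace of the least squares covariance has exact order $\sqrt j\,\Gamma^{-j}$, uniformly in $k\ge j$, where $\Gamma\approx3.21$. Consequently, under normality and for weights depending on the difference of the two estimators, the largest relative saving from linear restrictions of effective dimension at least $j$ has exact order $j^{3/2}\Gamma^{-j}$.

## 1 Introduction and statistical model

### 1.1 Introduction

In a linear model, the least squares (LS) estimator often has a competitor that is less variable but possibly biased. The competitor may come from an earlier study, a simpler fit, or a suspected restriction on the coefficients. A Stein rule combines the two with a data-dependent scalar weight, in the hope of gaining when the bias is small without ever losing.

Judge and Mittelhammer (2004) studied this combination for correlated estimators of dimension $k\ge5$. Nkurunziza (2015) lowered the requirement to $k\ge3$, with the stated aim of covering quadratic and cubic regression. The argument there shows that the terms of the risk are finite, and derives an interval of improving shrinkage constants. This interval depends on the unknown bias. It therefore remains to decide whether one constant works for all biases, either for $k\ge3$ or for some larger $k$.

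For a given covariance structure the answer is classical. A ratio of a trace to a largest eigenvalue, the *effective dimension*, must exceed 2; see Bock (1975), Brown (1975) and, for restricted estimators, Saleh (2006) and Hansen (2016). A related tension between minimaxity and conditioning is studied by Casella (1985). In polynomial regression, however, both the degree and the design can be chosen, so the question becomes an extremal problem for inverses of positive definite Hankel matrices.

For a fixed moment sequence, the smallest eigenvalue of such matrices has been studied since Szegő (1936); see also Berg *et al.* (2002). The closest published bounds that we know to hold for all designs are the following. Put

$$\Gamma=\exp(4G/\pi)=3.2099\ldots,$$

where $G$ is Catalan's constant. Beckermann (2000) proved that the least condition number in order $k\ge3$ lies between $\Gamma^{k-1}/(16k)$ and $\Gamma^k/2$. This compares only the two extreme eigenvalues. Beckermann and Townsend (2017) bounded the intermediate eigenvalues, with a decay exponent of order $1/\log k$. That leaves room for an effective dimension of order $\log k$. The bounds below do not depend on $k$, and on the two standard design regions they reach exactly the threshold 2.

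Section 1.2 gives the model and our contributions. Section 2 recalls the estimators and their risk, and Section 3 contains the main results. Section 4 has two illustrations, and Section 5 concludes. The longer proofs are collected in the Appendix.

### 1.2 Statistical model and main contributions

Let $y=X\beta+\epsilon$, where the $i$th row of $X$ is $(1,x_i,\dots,x_i^{k-1})$ and $k\ge3$. A *design* is a finite list $x_1,\dots,x_n$ of real numbers, at least $k$ of them distinct. Put $H=X'X$ and $A=\sigma^2H^{-1}$.

Let $\hat\beta$ be the LS estimator and let $\tilde\beta$ be a competitor with bias $\gamma$. We assume that

$$
\begin{pmatrix}\hat\beta-\beta\\ \tilde\beta-\beta-\gamma\end{pmatrix}\Bigg|\,V\ \sim\ \mathcal N_{2k}\left(0,\;V\begin{pmatrix}A&\Sigma\\ \Sigma'&\Phi\end{pmatrix}\right),\qquad V>0,\quad \mathrm EV=1. \tag{1.1}
$$

This is the elliptically contoured model of Nkurunziza (2015) with a nonnegative weighting function. The joint covariance may be singular. *Normality* means $V\equiv1$.

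The risk of an estimator $\delta$ is $\mathrm{MSE}(\delta)=\mathrm E\|\delta-\beta\|^2$. We say that $\delta$ *dominates* $\hat\beta$ if $\mathrm{MSE}(\delta)\le\operatorname{tr}A$ at every parameter value, with strict inequality at some value. For a symmetric matrix $N$ with eigenvalues $\lambda_1(N)\ge\lambda_2(N)\ge\cdots$ and $\lambda_1(N)>0$, the effective dimension is

$$d(N)=\operatorname{tr}N/\lambda_1(N).$$

There are three main contributions. First, we prove that $d(A)\le2$ for every design in $[0,\infty)$ or in $[-1,1]$, and that these intervals are maximal. This rules out SR dominance in every degree for the competitors specified in Theorem 3.4. Second, we find the largest possible value of $\lambda_j(A)/\operatorname{tr}A$ up to an absolute constant, for all $j\le k$ (Theorem 3.7). Third, under normality, we obtain the exact order of the best saving from linear restrictions of large effective dimension (Theorem 3.9). We also derive a risk floor, independent of the degree, for dominating estimators of any form in the normal case.

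## 2 Stein rule estimators and the risk function

### 2.1 The estimators and their competitors

Put

$$D=\hat\beta-\tilde\beta,\qquad \Xi=\operatorname{cov}(D),\qquad M=\operatorname{cov}(\hat\beta,D)=A-\Sigma.$$

The class of Nkurunziza (2015), with a weight depending on $D$, consists of the estimators

$$\hat\beta+c\,h(D)\,D. \tag{2.1}$$

It contains the SR estimators

$$\hat\delta_c=\hat\beta-c\,D/\|D\|^2,\qquad c\ne0.$$

The semiparametric Stein-like (SPSL) estimator replaces $c$ by an unbiased estimator $\hat a$ of $\operatorname{tr}M$. We take $\hat a$ to be independent of $(\hat\beta,\tilde\beta)$. The usual choice is a multiple of the residual variance.

We consider three kinds of competitor.

**(C1) Proportional cross-covariance.** Here $\Sigma=\rho A$ with $\rho<1$, and $\gamma$ is a free parameter, so that $M=(1-\rho)A$. Examples are an estimator from an independent study and the LS fit of a correlated response on the same design. We also include a fixed prior guess, for which $\rho=0$ and $\gamma=\tilde\beta-\beta$.

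**(C2) Marginal regression.** Here $\tilde\beta=[\operatorname{diag}H]^{-1}X'y$, as in the simulations of Judge and Mittelhammer (2004) and Nkurunziza (2015). Then $\Sigma=\sigma^2[\operatorname{diag}H]^{-1}$.

**(C3) Linear restriction.** Here $\tilde\beta$ is the LS estimator under $R\beta=r$, where $R$ has full row rank. Then $M=\Xi=AR'(RAR')^{-1}RA$. A special case is the *constant fit* $(\bar y,0,\dots,0)'$, for which $\Sigma=\operatorname{diag}(\sigma^2/n,0,\dots,0)$.

In each case $M$ is symmetric, its range is contained in $L=\operatorname{range}(\Xi)$, and $\mathrm ED=-\gamma$ ranges over all of $L$. Also $\operatorname{tr}M>0$. For (C2), this holds because $(H^{-1})_{ii}\ge1/H_{ii}$, with strict inequality for some $i$ as $H$ is not diagonal.

### 2.2 Risk function

Let $\omega=\mathrm E\|D\|^{-2}$. If $\omega=\infty$, the risk of $\hat\delta_c$ is infinite. Otherwise,

$$
\mathrm{MSE}(\hat\delta_c)=\operatorname{tr}A-2c\eta+c^2\omega,\qquad \eta=\mathrm E\big[(\hat\beta-\beta)'D/\|D\|^2\big]. \tag{2.2}
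$$

The next proposition is the trace condition of Bock (1975) and Brown (1975), in the form that we need. We include the standard argument for completeness.

**Proposition 2.1.** *Consider any of (C1)–(C3).*

1. *If $\hat\delta_c$ dominates $\hat\beta$, then $0<c\le2(\operatorname{tr}M-2\lambda_1(M))$. In particular, $d(M)>2$.*
2. *Under normality, $\hat\delta_c$ dominates $\hat\beta$ if $0<c<2(\operatorname{tr}M-2\lambda_1(M))$.*
3. *Under normality, the SPSL estimator can dominate $\hat\beta$ only if $d(M)\ge4$.*

*Proof.* Let $q=\dim L$. If $q\le2$, then $\omega=\infty$ and $d(M)\le2$, so there is nothing to prove. For $q\ge3$, the identity of Stein (1981), applied given $V$, yields

$$
\eta=\mathrm E[V\psi(D)],\qquad \psi(x)=\frac{\operatorname{tr}M}{\|x\|^2}-\frac{2x'Mx}{\|x\|^4}. \tag{2.3}
$$

Under normality, $\eta\ge(\operatorname{tr}M-2\lambda_1(M))\,\omega$. This proves part 2.

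For part 1, let $\mathrm ED=te$ with $e\in L$ a unit vector, and let $Z\sim\mathcal N(0,\Xi)$. Then

$$t^2\eta=\mathrm E\big[V\Psi(\sqrt V/t)\big],\qquad \Psi(s)=\mathrm E\psi(e+sZ).$$

The function $\psi$ is integrable on the ball $\{x\in L:\|x\|\le1/2\}$ and bounded outside it. On this ball, the density of $e+sZ$ is bounded uniformly in $s$ and tends uniformly to zero as $s\to0$. Hence $\Psi$ is bounded and $\Psi(0+)=\psi(e)$.

As $t\to\infty$, dominated convergence gives $t^2\eta\to\operatorname{tr}M-2e'Me$, and Fatou's lemma gives $\liminf t^2\omega\ge1$. Dominance therefore forces

$$c^2\le2c(\operatorname{tr}M-2e'Me).$$

Averaging over an orthonormal basis of $L$ shows that $c>0$. Taking $e$ to be a leading eigenvector of $M$ proves part 1.

Finally, $\mathrm E\hat a^2\ge(\operatorname{tr}M)^2$. By independence and (2.2), the SPSL risk is at least that of $\hat\delta_c$ with $c=\operatorname{tr}M$. Part 3 now follows from part 1. ∎

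## 3 Main results

We begin with three propositions on the effective dimension. Their proofs are deferred to the Appendix.

**Proposition 3.1.** *Suppose that the design lies in $[0,\infty)$ or in $(-\infty,0]$. Let $\Delta$ be a nonnegative diagonal matrix with $\lambda_1(A-\Delta)>0$. Then $d(A-\Delta)\le2$.*

**Proposition 3.2.** *If the design lies in $[-1,1]$, then $d(A)\le2$.*

**Proposition 3.3.** *For every $b>1$ and every $k\ge3$, some design in $[-1/b,\,b]$ has $d(A)>2$.*

**Theorem 3.4.** *Let $k\ge3$, assume (1.1), and let $J$ be one of the intervals $[0,\infty)$, $(-\infty,0]$ and $[-1,1]$.*

1. *For a competitor of type (C1) and any design in $J$, no SR estimator dominates $\hat\beta$.*
2. *If $J$ is a half-line, the same holds for (C2) and for the constant fit.*
3. *Under normality, every interval that strictly contains $J$ contains a design for which, with any competitor of type (C1), some SR estimator dominates $\hat\beta$.*

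*Proof.* In part 1 we have $d(M)=d(A)$. In part 2, $M=A-\Sigma$ with $\Sigma$ diagonal and nonnegative. In both cases $d(M)\le2$ by Propositions 3.1 and 3.2, and Proposition 2.1(1) applies.

The reflection $x\mapsto-x$ does not change the eigenvalues of $A$. Up to this reflection, an interval strictly containing $J$ contains $[-1/b,b]$ for some $b>1$. Part 3 follows from Propositions 3.3 and 2.1(2). ∎

**Remark 3.1.** In the settings of parts 1 and 2, no larger lower bound on $k$ can turn the condition $k\ge3$ into a condition for uniform dominance. The obstruction concerns the form of the estimator and the loss. Under normality, LS is still inadmissible, by estimators that shrink different directions at different rates (Berger, 1976; Tan, 2015). Under the prediction loss $\|X(\delta-\beta)\|^2$, the usual James–Stein result applies.

### 3.1 Extension to arbitrary real designs

Outside the intervals above, $d(A)$ can exceed 2. We now control the whole spectrum of $A$. The next two propositions are also proved in the Appendix.

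**Proposition 3.5.** *For every design and every integer $m\ge1$ with $2m<k$,*

$$\sum_{i>2m}\lambda_i(A)\le10\sqrt m\;\Gamma^{-2m}\operatorname{tr}A.$$

*For $m=1$, the factor multiplying $\operatorname{tr}A$ can be replaced by $\pi/(3\pi+8)$.*

**Proposition 3.6.** *For all $1\le j\le k$, some design has $\lambda_j(A)\ge0.7\sqrt j\,\Gamma^{-j}\operatorname{tr}A$.*

**Theorem 3.7.** *For all $k\ge3$ and $1\le j\le k$, with suprema taken over all real designs,*

$$
0.7\sqrt j\,\Gamma^{-j}\ \le\ \sup\frac{\lambda_j(A)}{\operatorname{tr}A}\ \le\ \sup\frac{\sum_{i\ge j}\lambda_i(A)}{\operatorname{tr}A}\ \le\ 73\sqrt j\,\Gamma^{-j}.
$$

*Proof.* The lower bound is Proposition 3.6. The upper bound exceeds 1 for $j\le2$. For $j\ge3$, apply Proposition 3.5 with $m=\lfloor(j-1)/2\rfloor$. Then $j-2\le2m<j$, and $10\Gamma^2/\sqrt2<73$. ∎

**Remark 3.2.** For $j=k$, the exponential rate is that of Beckermann (2000). The new point is that the same rate governs every eigenvalue, starting from the largest. Raising the dimension from $j$ to any larger $k$ increases the possible share of $\lambda_j(A)$ by at most an absolute factor.

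**Corollary 3.8.** *Under normality and (C1), the SPSL estimator does not dominate $\hat\beta$, for any $k\ge3$ and any real design.*

*Proof.* The case $m=1$ of Proposition 3.5 gives $2\lambda_1(A)\ge\frac{2\pi+8}{3\pi+8}\operatorname{tr}A$. Thus

$$d(A)\le\frac{3\pi+8}{\pi+4}<2.44. \tag{3.1}$$

Now apply Proposition 2.1(3). ∎

### 3.2 Further extensions

#### 3.2.1 The singular case: linear restrictions

For (C3), suitable restrictions make $d(M)$ as large as we wish. The next theorem gives the price. Let $\mathcal G_j$ be the supremum of the relative saving $1-\mathrm{MSE}/\operatorname{tr}A$ over all degrees, all designs, all restrictions with $d(M)\ge j$, all estimators (2.1) and all parameter values.

**Theorem 3.9.** *Under normality, for every integer $j\ge3$,*

$$0.7\,(j-2)\sqrt j\;\Gamma^{-j}\ \le\ \mathcal G_j\ \le\ 73\,j^{3/2}\,\Gamma^{-j}.$$

*The lower bound is achieved by an SR estimator that dominates $\hat\beta$.*

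*Proof.* Under (C3), $\tilde\beta$ and $D$ are independent. The error of (2.1) is $\tilde\beta-\mathrm E\tilde\beta$ plus a function of $D$. Its risk is therefore at least $\operatorname{tr}\Phi=\operatorname{tr}A-\operatorname{tr}M$. Since $0\preceq M\preceq A$ and $\lambda_1(M)\le\operatorname{tr}M/j$,

$$\operatorname{tr}M\le\frac{j-1}{j}\operatorname{tr}M+\sum_{i\ge j}\lambda_i(A).$$

Hence $\operatorname{tr}M\le j\sum_{i\ge j}\lambda_i(A)$, and Theorem 3.7 gives the upper bound.

For the lower bound we use a compression of the kind studied by Fan and Pall (1957). Take $k=2j-1$ and the design of Proposition 3.6. Let $v_1,\dots,v_k$ be orthonormal eigenvectors of $A$, ordered by decreasing eigenvalue, and put $\lambda=\lambda_j(A)$. For $i<j$, choose a unit vector $w_i\in\operatorname{span}(v_i,v_{2j-i})$ with $w_i'Aw_i=\lambda$. Put $w_j=v_j$.

The matrix $W=(w_1,\dots,w_j)$ satisfies $W'W=I$ and $W'AW=\lambda I$. With $R=W'A^{-1/2}$ we get $M=\Xi=A^{1/2}WW'A^{1/2}$. This is $\lambda$ times an orthogonal projection of rank $j$, so $d(M)=j$.

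By Proposition 2.1(2), $\hat\delta_c$ with $c=(j-2)\lambda$ dominates $\hat\beta$. When the restriction is true, $\omega=1/c$, and $\eta=c\,\omega$ by (2.3). The saving in (2.2) is then $(j-2)\lambda$. ∎

#### 3.2.2 Arbitrary estimators

For a general regression with $X'X=I$, the estimator of James and Stein (1961) has relative risk $2/k$ at the origin. In polynomial regression, the relative risk of a dominating estimator cannot tend to zero.

**Corollary 3.10.** *Assume normality and any of (C1)–(C3), and fix $\sigma$. Let $\delta$ be a function of $(\hat\beta,\tilde\beta)$ and of an independent variable whose law is free of $(\beta,\gamma)$. If $\delta$ dominates $\hat\beta$, then $\mathrm{MSE}(\delta)\ge\operatorname{tr}A/112$ at every parameter value.*

*Proof.* We use the change-of-measure argument of Brown and Low (1996), without optimising the constant. Fix a parameter value with coefficient vector $\beta^0$. Let $\lambda=\lambda_1(A)$, with unit eigenvector $v$.

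Move along $\beta=\beta^0+t\sqrt\lambda\,v$ while keeping $\gamma+MA^{-1}\beta$ fixed. The latter condition is automatic when $\tilde\beta$ is an affine function of $\hat\beta$. Along this path, the law of $\tilde\beta$ given $\hat\beta$ does not change. The likelihood ratios are therefore those of the family $\mathcal N(t,1)$.

Put $T=v'(\delta-\beta^0)/\sqrt\lambda$. By dominance and (3.1), $\mathrm E_t(T-t)^2\le2.44$ for all $t$. The Cauchy–Schwarz inequality gives

$$|\mathrm E_uT-t|\le\sqrt{2.44}\;e^{(t-u)^2/2}.$$

Taking $(t,u)=\pm(2.3,\,1.8)$ yields $\mathrm E_{1.8}T-\mathrm E_{-1.8}T\ge1.058$. A second application of Cauchy–Schwarz gives

$$1.058^2\le4\sinh(1.8^2)\,\mathrm E_0T^2\le51\,\mathrm E_0T^2.$$

Hence $\mathrm{MSE}(\delta)/\operatorname{tr}A\ge\mathrm E_0T^2/2.44>1/112$. ∎

## 4 Two illustrations

### 4.1 A quadratic design

Take six observations at $0$ and one at each of $\pm\sqrt2$. Assume normality, $\sigma=1$ and an independent competitor. The eigenvalues of $H$ are $4,4,12$, so $d(A)=7/3$, and $\hat\delta_c$ dominates LS for $0<c<1/6$.

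Now code the same regressor as $0,\pm1$, and estimate the coefficients in these units. The eigenvalues of $H$ become $2$ and $5\pm\sqrt{13}$, so

$$d(A)=\tfrac43(5-\sqrt{13})\approx1.86.$$

No SR estimator dominates. By Theorem 3.4, neither further points in $[-1,1]$ nor further powers of $x$ can restore dominance.

### 4.2 The marginal competitor in low dimension

Proposition 2.1 does not use the polynomial form of $X$. Consider (C2) for any fixed full-rank $X$ with $X'X$ not diagonal. Then $M$ is congruent to $C^{-1}-I$, where $C\ne I$ is $X'X$ rescaled to have unit diagonal. Thus $M$ has a negative eigenvalue, and $d(M)<k-1$.

Under normality, the SPSL estimator therefore fails to dominate whenever $k\le5$. In particular, the gains simulated by Nkurunziza (2015) for $k=3,4$ cannot hold at all parameter values for any fixed design.

## 5 Conclusion

In polynomial regression under unweighted loss on the coefficients, the dimension $k$ does not measure the room for Stein-type combination. With proportional cross-covariance, no SR estimator dominates LS on $[0,\infty)$ or on $[-1,1]$, and under normality both regions are maximal. For general designs, the covariance spectrum decays at a sharp rate that does not depend on the degree. This rate also fixes the order of the best saving in Theorem 3.9.

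We have not decided whether Theorem 3.4(2) extends to $[-1,1]$, or to every lower-degree fit in place of the constant fit. The numerical constants in Theorems 3.7 and 3.9 are not optimal.

## A Appendix

We take $\sigma=1$. A vector in $\mathbb C^k$ is identified with a polynomial in $\mathcal P_k$, the space of polynomials of degree less than $k$. The Euclidean inner product is then

$$\langle f,g\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f(z)\overline{g(z)}\,d\theta,\qquad z=e^{i\theta}.$$

For a positive measure $\mu$ on $\mathbb R$ with at least $k$ support points and finite moments up to order $2k-2$, put $H_k(\mu)=(\int x^{i+l}d\mu)_{0\le i,l<k}$. Then $f^*H_k(\mu)f=\int|f|^2d\mu$. A design corresponds to $\mu=\sum_i\delta_{x_i}$.

We use two classical quadrature facts; see Gautschi (2004).

- **Gauss.** Every positive definite Hankel matrix of order $k$ equals $H_k(\nu)$ for a positive measure $\nu$ with exactly $k$ atoms. For a design, the atoms can be taken in its convex hull.
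- **Lobatto.** For a design in $[-1,1]$, there is a positive measure with $k$ atoms in $[-1,1]$, two of them at $\pm1$, whose moments agree with those of the design up to order $2k-3$.

If $\nu=\sum_{i=1}^kw_i\delta_{\xi_i}$, Lagrange interpolation gives

$$
H_k(\nu)^{-1}=\sum_{i=1}^k\kappa_i\,u_iu_i',\qquad u_i(z)=\prod_{l\ne i}(z-\xi_l),\qquad \kappa_i=\frac1{w_i\,u_i(\xi_i)^2}. \tag{A.1}
$$

All positive values of the $\kappa_i$ occur. Approximating the $w_i$ by rationals shows that (A.1) is a limit of positive multiples of matrices $A$ from designs on the points $\xi_i$.

For a $\mu$-orthonormal basis $(f_i)$ of $\mathcal P_k$, let $K(z)=\sum_i|f_i(z)|^2$. This *kernel* does not depend on the basis. With $A=H_k(\mu)^{-1}$,

$$\operatorname{tr}A=\frac1\pi\int_0^\pi K(e^{i\theta})\,d\theta. \tag{A.2}$$

This use of the kernel on the unit circle is standard; see Berg *et al.* (2002).

Let $\mathcal W$ be the class of functions $C\prod_l(1-t_l\cos\theta)$ with at most $k$ factors, $C>0$ and $-1\le t_l\le1$.

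**Proposition A.1.** *The function $K(e^{i\theta})$ belongs to $\mathcal W$. So does $|f(e^{i\theta})|^2$, for any nonzero $f\in\mathcal P_k$ with only real zeros.*

*Proof.* For real $\xi$, we have $|e^{i\theta}-\xi|^2=(1+\xi^2)(1-s\cos\theta)$ with $s=2\xi/(1+\xi^2)\in[-1,1]$. This proves the second claim. By (A.1), it also gives

$$K(e^{i\theta})=\sum_i\kappa_i'\prod_{l\ne i}(1-s_l\cos\theta),\qquad\kappa_i'>0,\quad |s_l|\le1.$$

The sum $\sum_i\kappa_i'/(w-s_i)$ does not vanish for $w\in\mathbb C\setminus[-1,1]$. Hence the polynomial $\sum_i\kappa_i'\prod_{l\ne i}(w-s_l)$ has all its zeros in $[-1,1]$. Factor it and put $w=1/\cos\theta$. ∎

For $-1<a<1$, put $\zeta=(z-a)/(1-az)$. Writing $z=e^{i\theta}$ and $\zeta=e^{i\phi}$ defines an increasing bijection $\theta\mapsto\phi$ of $[0,\pi]$, with

$$d\theta=(1-a^2)^{-1}|1-az|^2\,d\phi.$$

The next proposition uses this map to move the mode of a weight to $\pi/2$. This step removes the dependence on $k$.

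**Proposition A.2.** *Let $s>0$. For $-1<a<1$, let $W_a\in\mathcal W$ have coefficients, as a polynomial in $\cos\theta$, that are continuous in $a$. Then, for some $a$, the function*

$$F(\phi)=|1-az|^{2s}\,W_a(\theta)$$

*is nondecreasing on $[0,\pi/2]$ and nonincreasing on $[\pi/2,\pi]$. In particular, $F_0(\phi)=F(\phi)+F(\pi-\phi)$ is nondecreasing on $[0,\pi/2]$.*

*Proof.* Put $t=2a/(1+a^2)$. Then $|1-az|^2=(1+a^2)(1-t\cos\theta)$, and $\phi=\pi/2$ corresponds to $\cos\theta=t$. As a function of $\cos\theta\in(-1,1)$, $\log F$ is concave. Its derivative at $\cos\theta=t$ is

$$-\frac{st}{1-t^2}-\sum_l\frac{t_l}{1-t_lt}.$$

This expression is continuous in $a$, and each term of the sum lies in $[-1/(1+t),\,1/(1-t)]$. The expression is therefore negative for $a$ near $1$ and positive for $a$ near $-1$. Choose $a$ at which it vanishes. ∎

**Proof of Proposition 3.1.** Reflection conjugates $A$ by a diagonal matrix of signs, which leaves $\Delta$ unchanged. We may therefore write $A$ in the form (A.1) with all $\xi_i\le0$. Let $p(z)=\prod_i(z-\xi_i)=\sum_{l=0}^kp_lz^l$, and define

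$$g_0=(p_0,\dots,p_{k-1})',\qquad g_1=(p_1,\dots,p_k)',\qquad T=\frac{g_0g_0'+g_1g_1'}{\|p\|^2}.$$

Then $T\succeq0$, $\operatorname{tr}T\le2$, and every diagonal entry of $T$ is at most 1.

Fix $u=u_i$ and $s=-\xi_i\ge0$, so that $p=(z+s)u$. The coefficients of $u$ are nonnegative, so $\tau=\langle zu,u\rangle/\|u\|^2\ge0$. We have

$$u'g_0=(s+\tau)\|u\|^2,\qquad u'g_1=(1+s\tau)\|u\|^2,\qquad \|p\|^2=(1+s^2+2s\tau)\|u\|^2.$$

Since $(s+\tau)^2+(1+s\tau)^2\ge1+s^2+2s\tau$, it follows that $u'Tu\ge\|u\|^2$. Summing in (A.1) gives $\operatorname{tr}(TA)\ge\operatorname{tr}A$. Also $\operatorname{tr}(T\Delta)\le\operatorname{tr}\Delta$. Therefore

$$\operatorname{tr}(A-\Delta)\le\operatorname{tr}\big(T(A-\Delta)\big)\le2\lambda_1(A-\Delta).\qquad∎$$

**Proposition A.3.** *If $f\in\mathcal P_k$ is nonzero and has only real zeros, then*

$$\|(z+1)^2f\|\;\|(z-1)^2f\|\le3\,\|(z^2-1)f\|^2.$$

*Proof.* Apply Proposition A.2 with $W_a=|f|^2$ and $s=3$. Since $\zeta\pm1=(1\mp a)(z\pm1)/(1-az)$, the change of variable gives

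$$
\frac{\|(z+1)^2f\|^2\,\|(z-1)^2f\|^2}{\|(z^2-1)f\|^4}
=\frac{\int(1+\cos\phi)^2F\ \int(1-\cos\phi)^2F}{\big(\int\sin^2\phi\;F\big)^2}
\le\left(\frac{\int(1+\cos^2\phi)F}{\int\sin^2\phi\;F}\right)^2,
$$

where all integrals are over $[0,\pi]$. As $F_0$ is nondecreasing,

$$\int_0^\pi F\cos2\phi\,d\phi=\int_0^{\pi/2}F_0\cos2\phi\,d\phi\le0.$$

Thus $\int\cos^2\phi\,F\le\int\sin^2\phi\,F$, and the fraction in parentheses is at most 3. ∎

**Proof of Proposition 3.2.** Let $\nu$ be the Lobatto measure of the design $\mu$. Let $f_0$ be the monic polynomial whose zeros are the $k-2$ interior atoms of $\nu$. Two of the polynomials in (A.1) are $u_\pm=(z\pm1)f_0$.

For every real polynomial $f$,

$$\langle(z+1)f,(z-1)f\rangle=\|zf\|^2-\|f\|^2=0. \tag{A.3}$$

Hence $g=u_+/\|u_+\|+u_-/\|u_-\|$ satisfies $\|g\|^2=2$. The set

$$\mathcal C=\{u\in\mathbb R^k:\ \langle u,g\rangle\ge\|u\|\}$$

is a convex cone containing $u_\pm$. We show that it contains every $u_i$.

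For an interior atom $\xi$, write $f_0=(z-\xi)f$. The corresponding polynomial in (A.1) is $u=(z^2-1)f$, and

$$2u_\pm=(1\pm\xi)\,u+(1\mp\xi)(z\pm1)^2f.$$

By (A.3), the two summands are orthogonal. Let $\chi_\pm>0$ be the cosine of the angle between $u$ and $u_\pm$. Proposition A.3 gives

$$(\chi_+^{-2}-1)(\chi_-^{-2}-1)=\frac{\|(z+1)^2f\|^2\,\|(z-1)^2f\|^2}{\|u\|^4}\le9.$$

If $\chi_++\chi_-<1$, then $1-\chi_\pm>\chi_\mp$, and the left side exceeds $(1+1/\chi_+)(1+1/\chi_-)>9$. This is impossible. So $\chi_++\chi_-\ge1$, which says that $u\in\mathcal C$.

It remains to pass from $\nu$ to $\mu$. The monic polynomial $(x^2-1)f_0^2$ has degree $2k-2$ and vanishes at the atoms of $\nu$. Hence

$$H=H_k(\nu)-\varepsilon ee',\qquad e=(0,\dots,0,1)',\qquad\varepsilon=\int(1-x^2)f_0^2\,d\mu\ge0.$$

As $H$ is positive definite, the Sherman–Morrison formula gives $A=H_k(\nu)^{-1}+\varepsilon'vv'$ with $\varepsilon'\ge0$ and $v=H_k(\nu)^{-1}e$. The $u_i$ are monic, so $v=\sum_i\kappa_iu_i\in\mathcal C$.

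Thus $A$ is a nonnegative combination of matrices $uu'$ with $u\in\mathcal C$. It follows that $\operatorname{tr}A\le g'Ag\le2\lambda_1(A)$. ∎

**Proof of Proposition 3.3.** In (A.1), take atoms at $-1/b$ and $b$, and let the other $k-2$ atoms tend to $0$. The normalised $u_i$ tend to the unit vectors

$$
v_1=\frac{z^{k-2}(bz+1)}{\sqrt{1+b^2}},\qquad v_2=\frac{z^{k-2}(z-b)}{\sqrt{1+b^2}},\qquad v=\frac{z^{k-3}(bz+1)(z-b)}{\sqrt{1+b^4}}.
$$

By continuity, it suffices to find a positive combination $N$ of $v_1v_1'$, $v_2v_2'$ and $vv'$ with $d(N)>2$.

We have $v_1\perp v_2$. The numbers $\chi_i=\langle v,v_i\rangle$ are

$$(\chi_1,\chi_2)=\frac{(1,\ b^3)}{\sqrt{(1+b^2)(1+b^4)}}.$$

Since $(1+b^2)(1+b^4)-(1+b^3)^2=b^2(b-1)^2>0$, we have $\chi_1+\chi_2<1$. For small $\varepsilon>0$, put

$$N=(1-\varepsilon\chi_1^2)\,v_1v_1'+(1-\varepsilon\chi_2^2)\,v_2v_2'+\varepsilon\,vv'.$$

At $\varepsilon=0$, this is the projection onto $\operatorname{span}(v_1,v_2)$. The compression of the perturbation to that plane has zero diagonal and off-diagonal entry $\varepsilon\chi_1\chi_2$. Hence $\lambda_1(N)=1+\varepsilon\chi_1\chi_2+O(\varepsilon^2)$, and

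$$\operatorname{tr}N-2\lambda_1(N)=\varepsilon\big(1-(\chi_1+\chi_2)^2\big)+O(\varepsilon^2)>0.\qquad∎$$

**Proof of Proposition 3.5.** Reflecting a zero of a polynomial across the real axis preserves its norm in $L^2(\mu)$. This is the basic symmetry of the spaces of de Branges (1968). We use it to compare a family of polynomials that is small on the unit circle with one that is large on the upper half of the circle.

*Step 1: two orthonormal families.* Let $\alpha_l=(2l-1)\pi/(2m)$ for $1\le l\le m$. For $-1<a<1$, define the polynomials

$$Q(z)=(1-az)^{2m}(\zeta^{2m}+1),\qquad P(z)=(1-az)^{2m}\prod_{l=1}^m(\zeta-e^{-i\alpha_l})^2.$$

Both have degree at most $2m$, and $|P|=Q>0$ on the real line.

Let $f_1,\dots,f_{k-2m}$ be a real orthonormal basis of $\mathcal P_{k-2m}$ for the measure $Q^2d\mu$, and let $K_a$ be its kernel. Then $(Qf_i)$ and $(Pf_i)$ are both $\mu$-orthonormal families in $\mathcal P_k$.

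The vectors $H^{1/2}(Qf_i)$ are orthonormal in $\mathbb C^k$. Ky Fan's minimum principle therefore gives

$$\sum_{i>2m}\lambda_i(A)\le\sum_i\|Qf_i\|^2=\frac1\pi\int_0^\pi|Q|^2K_a\,d\theta.$$

Completing $(Pf_i)$ to an orthonormal basis shows that $K\ge|P|^2K_a$. By (A.2) and the change of variable $\theta\mapsto\phi$,

$$
\frac{\sum_{i>2m}\lambda_i(A)}{\operatorname{tr}A}\le\frac{\int_0^\pi4\cos^2(m\phi)\,F(\phi)\,d\phi}{\int_0^\pi B(\phi)\,F(\phi)\,d\phi}, \tag{A.4}
$$

where

$$F=|1-az|^{4m+2}K_a,\qquad B(\phi)=\prod_{l=1}^m\Big(2\sin\frac{\phi+\alpha_l}2\Big)^4.$$

*Step 2: removing the weight.* By Proposition A.1, $K_a\in\mathcal W$. Its coefficients are continuous in $a$, because the entries of $H_{k-2m}(Q^2\mu)^{-1}$ are. Choose $a$ as in Proposition A.2, with $s=2m+1$.

Both $\cos^2(m\phi)$ and $B$ are symmetric about $\pi/2$. The integrals in (A.4) may thus be taken over $[0,\pi/2]$, with $F_0$ in place of $F$. Being log-concave and symmetric, $B$ is nondecreasing on $[0,\pi/2]$. Chebyshev's integral inequality for the nondecreasing functions $B$ and $F_0$ now bounds (A.4) by

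$$4/\bar B,\qquad \bar B=\frac1\pi\int_0^\pi B\,d\phi. \tag{A.5}$$

For $m=1$ we can do better. Here $B=4(1+\sin\phi)^2$, and $4\cos^2\phi/B=(1-\sin\phi)/(1+\sin\phi)$ decreases on $[0,\pi/2]$. Chebyshev's inequality for the measure $B\,d\phi$ bounds (A.4) by

$$\frac{\int_0^\pi\cos^2\phi\,d\phi}{\int_0^\pi(1+\sin\phi)^2\,d\phi}=\frac{\pi}{3\pi+8}.$$

*Step 3: the size of $\bar B$.* Put

$$I(\phi)=\int_0^\pi\log\Big(2\sin\frac{\phi+\alpha}2\Big)d\alpha.$$

Then $I(0)=0$ and $I'(\phi)=\log\cot(\phi/2)$, so that

$$I(\pi/2)=2G,\qquad I'(\pi/2)=0,\qquad I''(\phi)=-1/\sin\phi. \tag{A.6}$$

The integrand is concave in $\alpha$, and the $\alpha_l$ are the midpoints of $m$ equal subintervals of $[0,\pi]$. Hence $\log B\ge(4m/\pi)I$.

For $|x|\le1$, (A.6) gives $I(\pi/2+x)\ge2G-x^2$, because $1/\cos1<2$. By Jensen's inequality,

$$
\bar B\ge\frac{\Gamma^{2m}}\pi\int_{|x|\le m^{-1/2}}e^{-4mx^2/\pi}dx\ge\frac{2e^{-4/(3\pi)}}{\pi\sqrt m}\,\Gamma^{2m}\ge\frac{0.4}{\sqrt m}\,\Gamma^{2m}.
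$$

Substituting in (A.5) gives the stated bound. ∎

**Proof of Proposition 3.6.** We first treat order $j$. The argument uses logarithmic potentials, in the spirit of Szegő (1936) and Beckermann (2000). Let $d\mu=\min(1,x^{-2j})\,dx$ and $A_j=H_j(\mu)^{-1}$.

The Fejér–Riesz inequality states that $\int_{-1}^1|f|^2dx\le\pi\|f\|^2$. For $f\in\mathcal P_j$, apply it to $f$ and to $z^{j-1}f(1/z)$. This gives $\int|f|^2d\mu\le2\pi\|f\|^2$, and hence

$$\lambda_j(A_j)\ge\frac1{2\pi}. \tag{A.7}$$

To bound the trace, define on the closed upper half-plane

$$O(z)=\exp\Big(\frac1\pi\int_0^\pi\log(z-e^{-i\alpha})\,d\alpha\Big).$$

This function is continuous and zero-free there, is analytic in the interior, and satisfies $|O(z)|\sim|z|$ at infinity. For real $x$, Jensen's formula gives $|O(x)|=\max(1,|x|)$. On the upper half-circle, $\log|O(e^{i\theta})|=I(\theta)/\pi$.

For $f\in\mathcal P_j$, apply Cauchy's formula on the real line to $f/O^j$, and then the Cauchy–Schwarz inequality. We obtain

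$$|f(z)|^2\le\frac{|O(z)|^{2j}}{4\pi\operatorname{Im}z}\int|f|^2d\mu.$$

Now $K(z)$ is the maximum of $|f(z)|^2$ subject to $\int|f|^2d\mu\le1$, and $I''\le-1$ by (A.6). Therefore

$$K(e^{i\theta})\le\frac{\Gamma^j}{4\pi\sin\theta}\exp\Big(-\frac j\pi\big(\theta-\tfrac\pi2\big)^2\Big).$$

As a function of $\cos\theta$, $K$ is log-concave by Proposition A.1, and it is even because $\mu$ is symmetric. So $K(e^{i\theta})$ is symmetric about $\pi/2$ and nondecreasing on $[0,\pi/2]$. By (A.2),

$$
\operatorname{tr}A_j\le\frac4\pi\int_{\pi/4}^{\pi/2}K\,d\theta\le\frac{\sqrt2\,\Gamma^j}{\pi^2}\int_0^\infty e^{-jx^2/\pi}dx=\frac{\Gamma^j}{\pi\sqrt{2j}}.
$$

Together with (A.7), this gives $\lambda_j(A_j)/\operatorname{tr}A_j\ge\sqrt{j/2}\;\Gamma^{-j}$.

To raise the order by one, append to the moment sequence an odd moment $0$ and an even moment $T$. For large $T$ the enlarged Hankel matrix is positive definite, and its inverse tends to $A_j\oplus0$ as $T\to\infty$. Repeat this until the order is $k$, and then approximate by a design as explained after (A.1). Since $0.7<1/\sqrt2$, the claim follows. ∎

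## References

Beckermann, B. (2000). The condition number of real Vandermonde, Krylov and positive definite Hankel matrices. *Numerische Mathematik*, **85**, 553–577.

Beckermann, B., and Townsend, A. (2017). On the singular values of matrices with displacement structure. *SIAM Journal on Matrix Analysis and Applications*, **38**, 1227–1248.

Berg, C., Chen, Y., and Ismail, M. E. H. (2002). Small eigenvalues of large Hankel matrices: the indeterminate case. *Mathematica Scandinavica*, **91**, 67–81.

Berger, J. O. (1976). Admissible minimax estimation of a multivariate normal mean with arbitrary quadratic loss. *Annals of Statistics*, **4**, 223–226.

Bock, M. E. (1975). Minimax estimators of the mean of a multivariate normal distribution. *Annals of Statistics*, **3**, 209–218.

Brown, L. D. (1975). Estimation with incompletely specified loss functions (the case of several location parameters). *Journal of the American Statistical Association*, **70**, 417–427.

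Brown, L. D., and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, **24**, 2524–2535.

Casella, G. (1985). Condition numbers and minimax ridge regression estimators. *Journal of the American Statistical Association*, **80**, 753–758.

de Branges, L. (1968). *Hilbert Spaces of Entire Functions*. Prentice-Hall.

Fan, K., and Pall, G. (1957). Imbedding conditions for Hermitian and normal matrices. *Canadian Journal of Mathematics*, **9**, 298–304.

Gautschi, W. (2004). *Orthogonal Polynomials: Computation and Approximation*. Oxford University Press.

Hansen, B. E. (2016). Efficient shrinkage in parametric models. *Journal of Econometrics*, **190**, 115–132.

James, W., and Stein, C. (1961). Estimation with quadratic loss. *Proceedings of the Fourth Berkeley Symposium*, **1**, 361–379.

Judge, G. G., and Mittelhammer, R. C. (2004). A semiparametric basis for combining estimation problems under quadratic loss. *Journal of the American Statistical Association*, **99**, 479–487.

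Nkurunziza, S. (2015). On combining estimation problems under quadratic loss: a generalization. arXiv:1509.01541.

Saleh, A. K. Md. E. (2006). *Theory of Preliminary Test and Stein-Type Estimation with Applications*. Wiley.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, **9**, 1135–1151.

Szegő, G. (1936). On some Hermitian forms associated with two given curves of the complex plane. *Transactions of the American Mathematical Society*, **40**, 450–461.

Tan, Z. (2015). Improved minimax estimation of a multivariate normal mean under heteroscedasticity. *Bernoulli*, **21**, 574–603.
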